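# Monitoring-by-Betting on Arbitrary Data Streams: Private Examples Succeed Where No Burn-in Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitoring-by-betting lets a monitor learn the direction of a shift instead of fixing it in advance. We ask whether such a monitor can keep up with the best pre-specified one when the post-change stream is not IID. Let the candidate directions be binary concepts from a class of VC dimension $d$.

We first give the bettor a *private sample* of pre-change examples, independent of the stream and of the calibration set. The resulting monitor has average run length at least $1/\alpha$ in finite samples. On every stream, it raises an alarm with probability at least $1-\alpha$ within a window of $O((d+\log(1/\alpha))/\Delta^2)$ steps if some concept's frequency in that window exceeds its pre-change prevalence by $\Delta$.

Our main result shows that the stream's own history cannot replace this sample. For one class of VC dimension at most two, and after a burn-in of any length, a concept of prevalence zero can appear in every later observation without being exploitable. Over any prescribed horizon, every ensemble of bounded bettors that learn from the stream still obeys Ville's inequality, up to an arbitrarily small error. Their Shiryaev–Roberts detectors have expected delay $\Omega(1/\alpha)$ even with exactly centered returns. The same class defeats bettors who know the pre-change distribution, if their witnesses lie in a uniformly Glivenko–Cantelli class. The hard streams depend on the burn-in data and live on very large spaces.

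## 1 Introduction

A team monitoring a generative AI system can name many things that might go wrong, but rarely knows which one will. Zhou et al. [1] address this sensitivity–breadth trade-off by letting a bettor learn what to monitor. At each step the bettor proposes a witness function, and is paid the amount by which its value on the next observation exceeds its pre-change mean. That mean is estimated on a calibration set. They prove asymptotic control of the average run length under the null ($\mathrm{ARL}_0$) under two restrictions on the bettor: witnesses are learned from the stream alone, and they lie in a Glivenko–Cantelli class. Their evidence that adaptation speeds up detection is empirical, and their alternative is a switch between two IID regimes.

A deployed system need not settle into a second IID regime. It may be updated repeatedly, and it may be tuned on its own logs. A pre-specified monitor is indifferent to this: if its concept becomes more frequent, its wealth grows whatever the mechanism. An adaptive monitor is more exposed, because a witness fitted to past observations may say nothing about the next one.

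We therefore ask: *can an adaptive bettor match the best pre-specified concept on every post-change stream, at a cost that depends only on the statistical complexity of the concepts?* General results in online learning suggest a negative answer, since prediction on arbitrary sequences is governed by the Littlestone dimension, which is infinite even for thresholds on the line. We show that the answer depends on what the bettor may see and which witnesses it may use.

1. **With private examples, finite VC dimension suffices** (Theorem 1). If part of the calibration data is handed to the bettor, it nearly matches the log-wealth of the best concept in hindsight, over any given window of bounded length in any stream independent of those data.

2. **With the stream alone, it does not** (Theorem 2). For one class of VC dimension at most two, no amount of burn-in lets any ensemble of bettors profit from a certain shift of prevalence from zero to one. The expected delay is of the order of the nominal $\mathrm{ARL}_0$. With private examples, the delay is logarithmic with high probability.

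3. **With simple witnesses, it does not either** (Theorem 3). For the same class, witnesses from a uniformly Glivenko–Cantelli family fail even when the pre-change distribution is known.

Thus the first restriction of [1], and the distribution-free form of the second, each rule out a guarantee that becomes possible once both are dropped. False-alarm control needs neither (Proposition 1).

## 2 Related work

**Monitoring with an unknown pre-change distribution.** E-detectors [2] and conformal test martingales [3] are the main tools for distribution-free monitoring. Recent optimality results [4, 5] concern changes between fixed distributions. Shaer et al. [6] subtract a confidence margin from the returns of a fixed score to account for a finite reference set, and we use the same device. Our false-alarm bound has the fixed-horizon form advocated in [7].

**Learning witnesses online.** Shekhar and Ramdas [8] bound the stopping time of a betting test by the regret of an online witness learner; see also [9]. For binary classes, worst-case prediction regret is controlled by the Littlestone dimension [10]. The closest precedent for Theorem 1 is due to Goel et al. [11], who show that VC dimension suffices for prediction with abstention under adversarial injections when the clean distribution is known. Blanchard et al. [12] develop that model and use an additional structural parameter to handle adaptive adversaries. Those models involve labels and abstentions, whereas here each witness is priced at its pre-change mean.

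**Adversaries that see the sample.** Blanc and Valiant [13] show that sample-adaptive and oblivious corruptions are equivalent, at a cost that grows with the size of the domain. Lechner et al. [14] separate the two for distribution learning. Theorem 2 is a separation in this spirit. We know of no earlier one for witness learning, or of one that holds against all betting ensembles at constant VC dimension.

**Sources of the techniques.** Our bettor is Shtarkov's normalized maximum likelihood strategy [15] with a resampled future, as in random playout [16]. Doob martingales are used to build sequential tests in [17]. We price the bettor's witnesses by a sample compression argument [18]. The lower bound uses one-time authentication codes [19] with delayed disclosure of keys [20]. Its gluing step is modeled on the partite construction [21]; related finite structures without short cycles appear in [22, 23]. We prove the version we need from scratch.

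## 3 The Monitoring Game

Let $P$ be an unknown distribution on $\mathcal X$, and write $Pg=\int g\,dP$. The observations $X_1,\dots,X_\nu$ are IID from $P$. Under $H_0$ we have $\nu=\infty$. Otherwise, nothing is assumed about the later observations.

A *concept* is a measurable function $f:\mathcal X\to\{0,1\}$, which we identify with a set. Its *prevalence* is $Pf$. Concept classes are taken to be nonempty and countable, to avoid questions of measurability.

### 3.1 The idealized game

Before seeing $X_t$, a bettor announces a witness $\hat f_t:\mathcal X\to[0,1]$ and a stake $\lambda_t\in[0,1]$. Its wealth is

$$
E_t=\prod_{s\le t}\Bigl(1+\lambda_s\bigl(\hat f_s(X_s)-P\hat f_s\bigr)\Bigr).
$$

This is the idealized game of [1], up to an affine rescaling of the witness. A bettor abstains by choosing $\lambda_t=0$. The pre-specified monitor for a concept $f$ and a stake $\lambda$ earns

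$$
W_f(x_1,\dots,x_k)=\prod_{i\le k}\bigl(1+\lambda(f(x_i)-Pf)\bigr).
$$

**Definition 1 (Ensemble).** An ensemble is a jointly measurable family of bettors indexed by $u\in[0,1]$. They may share a random seed that is independent of the data. Its wealth is $E_t=\int_0^1E_t^u\,du$. The ensemble is *stream-only* if each witness and stake at time $t$ is a function of $u$, the seed and $X_1,\dots,X_{t-1}$.

The bettors in [1], and their averages, are stream-only. A Shiryaev–Roberts (SR) detector is a sum $M_t=\sum_{j\le t}E_t^{(j)}$, where subgame $j$ is played by an ensemble that abstains before time $j$. It raises an alarm when $M_t\ge1/\alpha$. If it starts after a burn-in of length $\nu$, the sum runs over $j>\nu$.

### 3.2 The approximate game

Let $\hat P_{\mathcal C}$ be the empirical distribution of a calibration set of $m$ IID draws from $P$, independent of the stream. The plug-in detector of [1] replaces $P$ by $\hat P_{\mathcal C}$. We also allow the bettor some data of its own.

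**Definition 2 (Private sample).** A private sample is an IID sample from $P$ that the bettor may use and that, given $P$, is independent of the stream and the calibration set.

Splitting the calibration set of [1] produces such a sample.

For a finite-sample guarantee, let each subgame be played by one bettor for $n$ steps, and subtract a margin $\epsilon$:

$$
E_t^{(j)}=\prod_{s=j}^t\Bigl(1+\lambda^{(j)}_s\bigl(\hat f_s^{(j)}(X_s)-\hat P_{\mathcal C}\hat f_s^{(j)}-\epsilon\bigr)\Bigr)_+,
\qquad
M_t=\sum_{j=\max(1,\,t-n+1)}^{t}E_t^{(j)}.
\tag{1}
$$

This monitor stops at $\tau=\inf\{t:M_t\ge4/\alpha\}$.

**Proposition 1.** *Suppose $ne^{-2m\epsilon^2}\le\alpha/4$. For any bettors that use only the past stream, a seed and a private sample, the monitor (1) satisfies $\mathbb P_{H_0}(\tau\le T)\le\alpha T/2$ for all $T$. In particular, $\mathrm{ARL}_0\ge1/\alpha$.*

No complexity condition is placed on the witnesses. All proofs are in the Supplementary Materials.

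## 4 Betting strategies

### 4.1 A bettor with private examples

Fix a concept class $\mathbb F$ and $\lambda\in(0,1/2]$. Split a private sample of size $2m$ into $U_1,\dots,U_m$ and $Y_1,\dots,Y_m$, with empirical distributions $\hat P_U$ and $\hat P_Y$. For a sequence of any length, set

$$
b_f(x)=1+\lambda\bigl(f(x)-\hat P_Uf\bigr),\qquad
\Phi(x_1,\dots,x_k)=\sup_{f\in\mathbb F}\prod_{i\le k}b_f(x_i).
$$

The bettor does not try to identify the shifted concept. It scores each possible next observation by how much that observation would raise the final wealth of the best concept.

> **Playout Betting.** At step $k\le n$ of a subgame that has seen $x_1,\dots,x_{k-1}$:
>
> a) Define $V_k(x_1,\dots,x_k)$ as the mean of $\Phi(x_1,\dots,x_k,Y^*_{k+1},\dots,Y^*_n)$ over IID draws $Y_i^*\sim\hat P_Y$.
>
> b) Form $\beta_k(x)=V_k(x_1,\dots,x_{k-1},x)/V_{k-1}(x_1,\dots,x_{k-1})$.
>
> c) Play the witness $(\beta_k-\inf\beta_k)/(2\lambda)$ with stake $2\lambda$.

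Below, $C_0$ is the universal constant in the VC maximal inequality stated in Appendix A.

**Theorem 1.** *Let $\mathbb F$ have VC dimension at most $d$, where $d\ge1$, and let $\alpha\in(0,1)$. Suppose that*

$$
\epsilon:=\sqrt{\frac{(n+d)\log(2m+1)+\log(4/\alpha)}{2m}}\le\frac1{28}.
$$

*Then the monitor (1) with Playout Betting has $\mathrm{ARL}_0\ge1/\alpha$. Moreover, fix any stream $x_1,x_2,\dots$, any window $j,\dots,t$ of length at most $n$, and any $f\in\mathbb F$. With probability at least $1-\alpha$ over the private and calibration samples,*

$$
\log M_t\ \ge\ \log W_f(x_j,\dots,x_t)-\Gamma-40\lambda n\epsilon,
$$

*where $\Gamma=\min\{d\log(2m+1),\ C_0\lambda\sqrt{dn}+\lambda^2n/8\}$.*

The concept and the window may be chosen after seeing the whole stream. Taking $m$ polynomial in $n$, $d$ and $\log(1/\alpha)$ makes the last term at most one. Breadth then costs an additive $d\log(2m+1)+1$ in log-wealth.

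**Corollary 1.** *There are universal constants $C,C'$ with the following property. For $\Delta\in(0,1]$, take*

$$
\lambda=\Delta/2,\qquad n=\bigl\lceil C(d+\log(1/\alpha))/\Delta^2\bigr\rceil,\qquad m=\bigl\lceil C'n\log n/\Delta^2\bigr\rceil .
$$

*If a fixed stream satisfies $\frac1n\sum_{t=\nu+1}^{\nu+n}f(x_t)\ge Pf+\Delta$ for some $f\in\mathbb F$, then $M_{\nu+n}\ge4/\alpha$ with probability at least $1-\alpha$.*

Finite VC dimension is also necessary. If $\mathbb F$ shatters $2n$ points and $P$ is uniform on them, then the first $n$ null observations always lie in a concept of prevalence at most $1/2$. Any monitor with this detection guarantee for $\Delta=1/2$ would raise a false alarm by time $n$ with probability at least $1-\alpha$.

A direct scan over $\mathbb F$ has a comparable delay. Theorem 1 achieves it inside the game, where validity does not depend on the bettor, so Playout Betting can be averaged with any heuristic or LLM-based strategy.

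### 4.2 Bettors that see only the stream

If the later stream is independent of the burn-in given $P$, then the burn-in can serve as the private sample. One might expect a long enough burn-in to serve in general, since it estimates all prevalences uniformly well. It does not.

**Theorem 2.** *There are a countable space $\mathcal X$ and a concept class $\mathbb F_*$ of VC dimension at most two with the following property. For all $\nu\ge0$, $n\ge1$ and $\eta>0$, there is a joint distribution of $(P,f,X_1,X_2,\dots)$ such that:*

*(a) $P$ is finitely supported and, given $P$, the observations $X_1,\dots,X_\nu$ are IID from $P$;*

*(b) $f\in\mathbb F_*$, $Pf=0$, and $f(X_t)=1$ for every $t>\nu$;*

*(c) in the idealized game, every stream-only ensemble satisfies*

$$
\mathbb P\Bigl(\max_{\nu\le t\le\nu+n}E_t\ge K\Bigr)\le\frac1K+\eta\qquad\text{for all }K\ge1 .
$$

*For any given $\sigma>0$ and $k_0\in\mathbb N$, the distribution can be chosen so that (c) also holds when the ensemble may make $k_0$ adaptive queries $g:\mathcal X\to[0,1]$, each answered by $Pg$ plus independent $N(0,\sigma^2)$ noise.*

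Apart from $\eta$, the bound in (c) is the one that holds when nothing has changed. The ensemble may be infinite, may have unlimited computing power, and may know $\nu$ and the joint distribution. The last sentence shows that a bounded amount of noisy feedback about returns does not help.

**Corollary 2.** *Fix $\alpha,\eta\in(0,1)$ and any burn-in length $\nu$, and take the distribution in Theorem 2 with $n=\lceil1/\alpha\rceil$. Every stream-only SR detector that starts after the burn-in satisfies, in the idealized game,*

$$
\mathbb P(\tau\le\nu+k)\le\alpha k+\eta\quad\text{for all }k\ge0,
\qquad\text{and}\qquad
\mathbb E[\tau-\nu]\ge\frac{(1-\eta)^2}{2\alpha}.
$$

*The same bounds hold for the plug-in detector in the limit $m\to\infty$.*

On these same streams, Corollary 1 with $d=2$ and $\Delta=1$ gives an alarm within $O(\log(1/\alpha))$ steps with probability at least $1-\alpha$. It uses $O(\log(1/\alpha)\log\log(1/\alpha))$ held-out examples as $\alpha\to0$.

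**How the stream is built.** Each pre-change example is a message authenticated under a sequence of secret keys. After the change, the stream discloses the keys one at a time, each authenticated under those already disclosed. The shifted concept is the set of these disclosures. Given the past, the next disclosure is distributed like a fresh example. Fresh examples are also nearly pairwise independent, so every witness is priced almost exactly at its conditional mean. Two disclosures determine all those before them, which bounds the VC dimension.

A bettor who holds a real example could recognize a true key, because the key authenticates that example. The second half of the construction removes this advantage for the burn-in. For every possible burn-in, it supplies a key sequence about which that burn-in says nothing. The difficulty is to do this for all burn-ins at once without raising the VC dimension.

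For a given horizon $n$, the construction uses concepts with at most $n$ points, which form a class of Littlestone dimension at most $n$. The time for which betting fails can therefore be as large as the Littlestone dimension.

### 4.3 Bettors with simple witnesses

Call a class $\mathbb G$ of functions $\mathcal X\to[0,1]$ *uniformly Glivenko–Cantelli* if

$$
\varepsilon_\nu:=\sup_P\ \mathbb E\sup_{g\in\mathbb G}|\hat P_\nu g-Pg|\longrightarrow0 ,
$$

where $\hat P_\nu$ is the empirical distribution of $\nu$ draws from $P$. This is the distribution-free form of Assumption 2(ii) in [1], which asks for convergence only at the true $P$. It covers logistic regression on a fixed finite-dimensional embedding, convex hulls of VC classes, and all $[0,1]$-valued functions of a bounded number of concepts from a VC class.

**Theorem 3.** *Let $\mathcal X$ and $\mathbb F_*$ be as in Theorem 2, and let $\mathbb G$ be uniformly Glivenko–Cantelli. For all $n\ge1$, $K>1$ and $\eta>0$, there is a finitely supported pre-change distribution $R$ with the following property. For every ensemble with witnesses in $\mathbb G$, even one that knows $R$, there are $f\in\mathbb F_*$ with $Rf=0$ and a stream $x_1,\dots,x_n\in f$ on which the idealized wealth satisfies*

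$$
\mathbb P\Bigl(\max_{t\le n}E_t\ge K\Bigr)\le\frac1K+\eta .
$$

The probability here is over the seed alone. A shift can thus have an exact one-concept explanation and still be missed by every bettor whose witnesses combine a bounded number of such concepts.

## 5 Discussion

For concept classes of finite VC dimension, monitoring-by-betting can nearly match the best pre-specified monitor on arbitrary streams. In general this requires pre-change examples on which the stream does not depend, and witnesses more complex than the concepts themselves. The corresponding change to the protocol of [1] is small: give the bettor part of the calibration data, and keep that part and the resulting witnesses away from the monitored system.

These results have limits. Playout Betting is not claimed to be computationally efficient, and its constants are not tuned. The lower bounds concern monitors that act on accumulated betting wealth, and do not apply to a direct scan. The spaces used in Theorem 2 have tower-type size, so the theorem excludes guarantees in terms of VC dimension without predicting behavior on typical data. Some growth in size is unavoidable, because on $N$ points the uniform ensemble of all concepts loses at most $d\log(N+1)$ in log-wealth. It remains open how the necessary burn-in depends on $N$, and which classes admit a successful stream-only bettor.

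# Supplementary Materials

## A Proofs for the Bettor with Private Examples

We use Hoeffding's and Ville's inequalities and two standard facts about a class of VC dimension at most $d$ (see [24]).

- **Sauer's lemma.** The class has at most $(k+1)^d$ restrictions to any $k$ points.
- **Maximal inequality.** For IID $Y_1^*,\dots,Y_n^*\sim R$, the variable $G=\sup_f\sum_i(f(Y_i^*)-Rf)$ satisfies $\mathbb EG\le C_0\sqrt{dn}$.

Changing one $Y_i^*$ changes $G$ by at most one. The bounded differences inequality therefore gives, for $\lambda>0$,

$$
\log\mathbb Ee^{\lambda G}\le C_0\lambda\sqrt{dn}+\lambda^2n/8 .
\tag{2}
$$

### A.1 Proof of Proposition 1

At most $nT$ witnesses are played by time $T$, and each is independent of the calibration set. By Hoeffding's inequality, all of them satisfy $\hat P_{\mathcal C}\hat f+\epsilon\ge P\hat f$, except with probability at most $nTe^{-2m\epsilon^2}\le\alpha T/4$. In that case each factor in (1) is at most its idealized counterpart.

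Add the idealized wealths of the subgames $j\le T$, holding each at one before it starts and freezing it after it ends. Under $H_0$ the sum is a nonnegative martingale with initial value $T$. It reaches $4/\alpha$ with probability at most $\alpha T/4$. Hence $\mathbb P(\tau\le T)\le\alpha T/2$, and

$$
\mathbb E\tau=\sum_{T\ge0}\mathbb P(\tau>T)\ge\int_0^{2/\alpha}(1-\alpha x/2)\,dx=1/\alpha .\qquad\blacksquare
$$

### A.2 Proof of Theorem 1

**The bets are legal.** We have $b_f\in[1-\lambda,1+\lambda]$ and $b_f(x)\le(1+2\lambda)b_f(x')$ for all $x,x'$. The second inequality is preserved by suprema and averages, so $\sup\beta_k\le(1+2\lambda)\inf\beta_k$. Also $\hat P_Y\beta_k=1$ by the definition of $V_k$, so $\inf\beta_k\le1\le\sup\beta_k$.

It follows that $\beta_k\ge1/2$ and that the witness $g_k=(\beta_k-\inf\beta_k)/(2\lambda)$ takes values in $[0,1]$. The choice of $\epsilon$ satisfies the hypothesis of Proposition 1, which gives the bound on $\mathrm{ARL}_0$.

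**A good event.** Relabel the window as $x_1,\dots,x_r$, with $r\le n$. Note that $n/m\le2\epsilon^2\le\epsilon$. For $k\le r$ and a tuple $J\in\{1,\dots,m\}^{n-k}$, define

$$
h_{k,J}(x)=\frac{\Phi(x_1,\dots,x_{k-1},x,Y_J)}{\Phi(x_1,\dots,x_{k-1},Y_J)}\in[1-\lambda,1+\lambda].
$$

Consider the following events.

1. $|\hat P_Yf'-\hat P_Uf'|\le2\epsilon$ for every $f'\in\mathbb F$.
2. $\hat P_Uf\le Pf+\epsilon$ for the fixed concept $f$.
3. $\hat P_{\mathcal C}g_k\le Pg_k+\epsilon$ for every $k\le r$.
4. $(P-\hat P_Y)h_{k,J}\le4\lambda\epsilon$ for every $k\le r$ and every $J$.

Put $p=e^{-2m\epsilon^2}$. Swap each pair $(U_i,Y_i)$ independently at random, which preserves their joint distribution. Sauer's lemma and Hoeffding's inequality for the resulting signs show that event 1 fails with probability at most $2(2m+1)^dp$. Events 2 and 3 fail with total probability at most $(n+1)p$.

For event 4, fix $(k,J)$ and condition on $U$ and $Y_J$. Since the stream is fixed, this determines $h_{k,J}$. In the sum $\sum_i(Ph_{k,J}-h_{k,J}(Y_i))$, the indices appearing in $J$ contribute at most $2\lambda n\le2\lambda m\epsilon$. The remaining terms are independent and centered, and their sum exceeds $2\lambda m\epsilon$ with probability at most $p$. There are at most $m^n$ pairs $(k,J)$.

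The total failure probability is at most $4(2m+1)^{n+d}p=\alpha$. Assume from now on that all four events hold.

**The price of the witnesses.** By its definition, $\beta_k=\bar h/\hat P_Y\bar h$ for a convex combination $\bar h$ of the functions $h_{k,J}$. Since $\hat P_Y\bar h\ge1/2$, event 4 gives $(P-\hat P_Y)\beta_k\le8\lambda\epsilon$. The factor earned at step $k$ is therefore at least

$$
\beta_k(x_k)-(P-\hat P_Y)\beta_k-2\lambda\bigl((\hat P_{\mathcal C}-P)g_k+\epsilon\bigr)
\ \ge\ \beta_k(x_k)-12\lambda\epsilon
\ \ge\ (1-24\lambda\epsilon)\beta_k(x_k).
$$

The values $\beta_k(x_k)$ telescope, so

$$
M_t\ge(1-24\lambda\epsilon)^n\,V_r(x_1,\dots,x_r)/V_0 .
\tag{3}
$$

**The numerator.** Event 1 gives $\hat P_Yb_f\ge1-2\lambda\epsilon$. Event 2 gives $b_f\ge(1-2\lambda\epsilon)(1+\lambda(f-Pf))$. Keeping only $f$ in the supremum,

$$
V_r(x_1,\dots,x_r)\ge(\hat P_Yb_f)^{n-r}\prod_{k\le r}b_f(x_k)\ge(1-2\lambda\epsilon)^nW_f(x_1,\dots,x_r).
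$$

**The denominator.** The product $\prod_ib_{f'}(Y_i^*)$ depends on $f'$ only through its restriction to the $2m$ private points. By event 1, its mean is at most $e^{2\lambda n\epsilon}$. Bounding the supremum by a sum over restrictions gives $V_0\le(2m+1)^de^{2\lambda n\epsilon}$.

Alternatively, $1+y\le e^y$ and event 1 give $\Phi(Y_1^*,\dots,Y_n^*)\le e^{\lambda G+2\lambda n\epsilon}$, with $G$ as in (2) for $R=\hat P_Y$. Together these bounds give $\log V_0\le\Gamma+2\lambda n\epsilon$.

Substituting into (3),

$$
\log M_t\ge\log W_f-\Gamma-2\lambda n\epsilon+n\log(1-26\lambda\epsilon).
$$

Finally, $26\lambda\epsilon\le1/2$, and $\log(1-y)\ge-1.4y$ on $[0,1/2]$. $\blacksquare$

### A.3 Proof of Corollary 1

Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, the window satisfies $\log W_f\ge\lambda n\Delta-\lambda^2n=n\Delta^2/4$.

For $C$ large, each of $d$, $\log(4/\alpha)$ and $\Delta^{-2}$ is at most $n$. A large enough $C'$ then ensures $\epsilon\le\Delta/160$. Theorem 1 with the second expression for $\Gamma$ gives

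$$
\log M_{\nu+n}\ge\tfrac{3}{32}n\Delta^2-\tfrac12C_0\Delta\sqrt{dn}.
$$

This is at least $\log(4/\alpha)$ when $C$ is large. $\blacksquare$

## B Proofs of the Lower Bounds

Fix $\nu\ge0$ and $n\ge1$. Let $q$ be a power of two with $q>3n^3$ and $q\ge\nu+2$. We will eventually take $q$ large.

### B.1 Nested keys

Put $\ell=n+2$. For $0\le s\le\ell$, let $\Omega_s$ be the field with $q^{2^{\ell-s}}$ elements. These fields have characteristic two, $|\Omega_\ell|=q$, and $|\Omega_s|\ge q^4$ for $s\le n$. Fix an identification of the sets $\Omega_{s-1}$ and $\Omega_s\times\Omega_s$ for each $s\ge1$.

For $\xi\in\Omega_0$, define *messages* $\pi_s(\xi)\in\Omega_s$ and *tags* $\theta_s(\xi)\in\Omega_s$ by

$$
\pi_0(\xi)=\xi,\qquad \pi_{s-1}(\xi)=\bigl(\pi_s(\xi),\theta_s(\xi)\bigr).
$$

The *index* of $\xi$ is $\pi_\ell(\xi)$. Elements with different indices have different messages at every level.

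A *key* at level $s$ is a pair $c_s=(\gamma_s,\delta_s)\in\Omega_s^2=\Omega_{s-1}$. We say that $\xi$ *passes* $c_s$ if

$$
\theta_s(\xi)=\gamma_s\pi_s(\xi)+\delta_s .
$$

Since two points determine a line, we have the following property.

> **(K)** At each level, exactly one key is passed by both of two given elements with different indices.

For a key sequence $c=(c_1,\dots,c_\ell)$, let $\Pi_s(c)$ be the set of elements that pass $c_1,\dots,c_s$, with $\Pi_0(c)=\Omega_0$. The map $\pi_s$ is a bijection from $\Pi_s(c)$ to $\Omega_s$, because the keys determine the tags $\theta_s,\dots,\theta_1$ in turn. We can therefore define two kinds of elements.

- For $i\in\Omega_\ell$, the *example* $z_i(c)$ is the element of $\Pi_\ell(c)$ with index $i$.
- For $1\le t\le n$, the *disclosure* $x_t(c)$ is the element of $\Pi_{t-1}(c)$ with $\pi_{t-1}(x_t(c))=c_t$. It depends only on $c_1,\dots,c_t$.

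**Lemma 1.** *Let $c$ be uniform over all key sequences, and condition on $c_1,\dots,c_s$, where $0\le s<n$. Let $g:\Omega_0\to[0,1]$ be fixed, with average $\bar g$ over $\Pi_s(c)$. Then*

$$
\mathbb E\,g(x_{s+1}(c))=\bar g,\qquad
\mathbb E\Bigl|\frac1q\sum_ig(z_i(c))-\bar g\Bigr|\le\frac1{2\sqrt q}.
$$

*Proof.* The key $c_{s+1}$ is uniform on $\Omega_s$, so $x_{s+1}(c)$ is uniform on $\Pi_s(c)$.

For $i\ne j$, property (K) shows that $(c_{s+1},\dots,c_\ell)\mapsto(z_i(c),z_j(c))$ is a bijection onto the pairs in $\Pi_s(c)$ with indices $i$ and $j$. Thus the examples are pairwise independent, and each is uniform over the elements of $\Pi_s(c)$ with its index. These $q$ sets have equal size. The average in the statement therefore has mean $\bar g$ and variance at most $1/(4q)$. $\square$

Two elements with different indices are *linked at level* $s$, for $1\le s\le n$, if

$$
\theta_s(\xi)+\theta_s(\xi')=\pi_s(\xi)\,\pi_s(\xi').
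$$

They are *linked* if this holds at some such level. In characteristic two, the equation says that $\xi'$ passes the key $\pi_{s-1}(\xi)$. Hence $x_s(c)$ is linked at level $s$ to every element of $\Pi_s(c)$ with a different index. Note that $\Pi_s(c)$ contains all later disclosures and all examples.

Call $c$ *good* if:

- **(G1)** the $n$ disclosures have distinct indices;
- **(G2)** for $r<s<t\le n$, the disclosures $x_s(c)$ and $x_t(c)$ are not linked at level $r$;
- **(G3)** no two examples are linked.

Let $\mathcal K$ be the set of good key sequences.

**Lemma 2.** *At most a fraction $3n^3/q$ of key sequences are not good. Moreover, let $c,c'\in\mathcal K$ and $s<t$. If $x_s(c)$ and $x_t(c)$ are both disclosures of $c'$, then $x_r(c')=x_r(c)$ for every $r<s$.*

*Proof.* For uniform $c$, the indices of the disclosures are independent and uniform. So (G1) fails with probability at most $n^2/q$.

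Each link forbidden by (G2) or (G3) involves a level $r\le n$ and two elements that pass $c_r$. Their level-$r$ messages $y\ne y'$ depend only on $c_{r+1},\dots,c_\ell$. The link equation becomes $\gamma_r(y+y')=yy'$, which has conditional probability $1/|\Omega_r|\le q^{-4}$. There are at most $n^3+nq^2$ such constraints. A union bound gives the first claim.

For the second claim, (G1) and (G2) show that the first level at which two disclosures are linked is the position of the earlier one. The earlier of the two given elements therefore has position $s$ under $c'$ as well. Both elements then pass $c_r$ and $c'_r$ for every $r<s$. By (K), $c_r=c'_r$ for every $r<s$, and the claim follows. $\square$

### B.2 Hiding a key sequence from every burn-in

We now build a family of candidate supports for $P$, called *worlds*. For each set $I$ of indices, the worlds are grouped into blocks. Within a block, the points with indices in $I$ are constant, while the other points reproduce the examples of Section B.1.

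**Lemma 3 (Gluing).** *Let $\mathcal I$ be any family of subsets of $\Omega_\ell$. There exist:*

- *a finite set $\mathcal Y$ of points, each carrying an index in $\Omega_\ell$;*
- *a finite nonempty set $\mathcal W$ of worlds, where world $w$ contains exactly one point $z_i(w)\in\mathcal Y$ of each index $i$;*
- *for each $I\in\mathcal I$, a partition of $\mathcal W$ into $I$-blocks, where each block $B$ comes with a bijection $w_B:\mathcal K\to B$ and an index-preserving map $e_B:\Omega_0\to\mathcal Y$.*

*Blocks belonging to different $I$ count as different blocks. These objects have the following properties.*

*(B1) $z_i(w_B(c))=e_B(z_i(c))$ for every index $i$ and every $c\in\mathcal K$.*

*(B2) If $B$ is an $I$-block and the index of $\xi$ lies in $I$, then $e_B(\xi)$ depends on $\xi$ only through its index.*

*(B3) Call $(B,\xi,\xi')$ a link if $B$ is an $I$-block and $\xi,\xi'$ are linked elements with indices outside $I$. Call $(e_B(\xi),e_B(\xi'))$ its image. No world contains both points of the image of a link, and different links have different images.*

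*Proof.* We induct on $|\mathcal I|$. For $\mathcal I=\emptyset$, take $\mathcal Y=\Omega_\ell$ and a single world. Suppose the objects exist for $\mathcal I$, and let $I$ be one more set.

**New points and worlds.** A new point is an old point together with a table that has one entry for each old world. Entries lie in the disjoint union $\mathcal K\sqcup\Omega_0\sqcup\{*\}$. The index is that of the old point.

Let $p$ be an old point of index $i$, and let $a=(a_v)_{v\in\mathcal W}\in\mathcal K^{\mathcal W}$ assign a key sequence to each old world. Define the *lift* $p^a$ to be $p$ together with the table whose entry at $v$ is

$$
\begin{cases}
a_v & \text{if } p\notin v,\\
z_i(a_v) & \text{if } p\in v \text{ and } i\notin I,\\
* & \text{if } p\in v \text{ and } i\in I .
\end{cases}
$$

The new worlds are the pairs $(w,a)\in\mathcal W\times\mathcal K^{\mathcal W}$, with points $z_i(w,a)=z_i(w)^a$.

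**Inherited blocks.** Each old block $B$ and each $a$ give a block $B\times\{a\}$, with maps $c\mapsto(w_B(c),a)$ and $\xi\mapsto e_B(\xi)^a$. Properties (B1) and (B2) carry over.

**The $I$-blocks.** Fix $w$ and $(a_v)_{v\ne w}$, and let $a_w=c$ range over $\mathcal K$. The resulting worlds $(w,a)$ form one $I$-block, and these blocks partition the new worlds. For $\xi$ of index $i$, define its map $e$ as follows.

- If $i\in I$, let $e(\xi)=z_i(w)^a$. Its entry at $w$ is $*$.
- If $i\notin I$, let $e(\xi)$ be $z_i(w)^a$ with the entry at $w$ overwritten by $\xi$.

Neither definition depends on $a_w$, and (B1) and (B2) are immediate.

**(B3) for inherited blocks.** The image of a link has the form $(p^a,p'^a)$, where $(p,p')$ is the image of an old link. No old world contains both $p$ and $p'$, so no new world contains both lifts. By induction, $(p,p')$ determines the old link. For every $v$, at least one of $p,p'$ lies outside $v$, and its table displays $a_v$. The image therefore determines $a$ as well.

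**(B3) for the $I$-blocks.** Consider a link with elements $\xi,\xi'$ of indices $i\ne j$, in the block given by $w$ and $(a_v)_{v\ne w}$. The underlying old points $z_i(w)$ and $z_j(w)$ share an old world. So the image differs from that of every link in an inherited block.

Compare the two tables in the image. At $w$, their entries are the linked elements $\xi$ and $\xi'$. At any $v\ne w$, either one entry is $a_v$ itself, or the entries are $z_i(a_v)$ and $z_j(a_v)$. In the latter case they are not linked, by (G3), and they determine $a_v$, by (K).

Thus $w$ is the only position at which the entries are linked elements of $\Omega_0$, and the image determines $w$, $(a_v)_{v\ne w}$, $\xi$ and $\xi'$. Finally, take two distinct points of one new world. Wherever both of their entries lie in $\Omega_0$, these are two examples of a good key sequence and so are not linked. Hence no new world contains the image. $\square$

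### B.3 The concept class

Apply Lemma 3 with $\mathcal I$ the family of all sets of at most $\nu$ indices. For an $I$-block $B$ and $c\in\mathcal K$, call $(B,c)$ *admissible* if no disclosure of $c$ has its index in $I$. Each admissible pair defines the concept

$$
f_{B,c}=\{e_B(x_1(c)),\dots,e_B(x_n(c))\}.
$$

**Lemma 4.** *These concepts shatter no three points. Moreover, $f_{B,c}$ contains no point of the world $w_B(c)$.*

*Proof.* A shattered triple must lie in some $f_{B,c}$, say at positions $r<s<t$. Suppose that $f_{B',c'}$ contains the points at positions $s$ and $t$. Any two distinct points of a concept form the image of a link. By (B3), $B'=B$, and $x_s(c)$ and $x_t(c)$ are disclosures of $c'$. By Lemma 2, $f_{B',c'}$ also contains the point at position $r$. So the triple is not shattered.

Next, suppose that $e_B(x_t(c))$ lies in $w_B(c)$. Since $q\ge\nu+2$, there is an index $j\notin I$ different from that of $x_t(c)$. Then $(B,x_t(c),z_j(c))$ is a link. By (B1) its image lies in $w_B(c)$, which contradicts (B3). $\square$

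Let $\mathcal X$ be the disjoint union of the sets $\mathcal Y$ over all allowed $(\nu,n,q)$, together with one extra point $x^\circ$. Let $\mathbb F_*$ consist of all their concepts and the singleton $\{x^\circ\}$. Each concept lies within one component, so $\mathbb F_*$ has VC dimension at most two.

### B.4 Proof of Theorem 2

**The stream.** Draw a world $w$ uniformly, and let $P$ be uniform on its $q$ points. Independently draw IID uniform indices $i_1,\dots,i_\nu$, and set $X_t=z_{i_t}(w)$ for $t\le\nu$.

Let $I=\{i_1,\dots,i_\nu\}$, let $B$ be the $I$-block containing $w$, and write $w=w_B(c)$. If $(B,c)$ is admissible, set

$$
f=f_{B,c},\qquad X_{\nu+t}=e_B\bigl(x_{\min(t,n)}(c)\bigr)\quad(t\ge1).
$$

Otherwise set $f=\{x^\circ\}$ and $X_{\nu+t}=x^\circ$ for all $t\ge1$. Claim (a) holds by construction, and (b) follows from Lemma 4.

Let $\mathcal H$ be the $\sigma$-field generated by $i_1,\dots,i_\nu$, the block $B$ and the ensemble's seed. By (B1) and (B2), the burn-in is $\mathcal H$-measurable. Given $\mathcal H$, the key sequence $c$ is uniform on $\mathcal K$.

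**A comparison law.** Define $\mathbb P^*$ by keeping the distribution of the variables that generate $\mathcal H$ and making three changes:

- $c$ is drawn independently and uniformly from all key sequences;
- $P$ is uniform on the points $e_B(z_i(c))$;
- $X_{\nu+t}=e_B(x_t(c))$ for $t\le n$, whether or not $(B,c)$ is admissible.

Put $T=\nu+n$. The two laws can be coupled so that they agree up to time $T$ whenever the key sequence drawn under $\mathbb P^*$ is good and admissible. Their total variation distance is therefore at most

$$
\rho=(3n^3+n\nu)/q .
$$

**Surrogate prices.** Write $g_t^u=\lambda_t^u\hat f_t^u\in[0,1]$ and $s(t)=\max(t-\nu-1,0)$. Under $\mathbb P^*$, the function $g_t^u$ is determined by $\mathcal H$ and $c_1,\dots,c_{s(t)}$. This is where we use that the ensemble is stream-only.

Let $\bar g_t^u$ be the average of $g_t^u\circ e_B$ over $\Pi_{s(t)}(c)$. Lemma 1 gives

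$$
\mathbb E^*\bigl|Pg_t^u-\bar g_t^u\bigr|\le\frac1{2\sqrt q}\qquad(t\le T).
\tag{4}
$$

Define

$$
\tilde E_t=\int_0^1\prod_{r\le t}\bigl(1+g_r^u(X_r)-\bar g_r^u\bigr)\,du,
\qquad
D=\max_{t\le T}|E_t-\tilde E_t| .
$$

All factors in $E_t$ and $\tilde E_t$ lie in $[0,2]$. Replacing them one at a time and using (4) gives

$$
\mathbb E^*D\le T2^T/\sqrt q=:\kappa^2 .
$$

**The surrogate game is fair after the change.** By the first identity in Lemma 1, $(\tilde E_t)_{\nu\le t\le T}$ is a nonnegative $\mathbb P^*$-martingale for the filtration generated by $\mathcal H$ and $c_1,\dots,c_{t-\nu}$.

Under the actual law, $\mathbb EE_\nu=1$ by (a), and $0\le E_\nu\le2^T$. Hence

$$
\mathbb E^*\tilde E_\nu\le1+2^T\rho+\kappa^2 .
$$

Markov's inequality gives $\mathbb P^*(D>\kappa)\le\kappa$. For $\kappa<1$, Ville's inequality now yields

$$
\mathbb P\Bigl(\max_{\nu\le t\le T}E_t\ge K\Bigr)\le\rho+\kappa+\frac{1+2^T\rho+\kappa^2}{K-\kappa}.
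$$

As $q\to\infty$, the right side tends to $1/K$ uniformly over $K\ge1$. It does not depend on the ensemble. This proves (c).

**Noisy queries.** Under $\mathbb P^*$, answer a query $g$ made between observations $t-1$ and $t$ by the average $\bar g$ of $g\circ e_B$ over $\Pi_{s(t)}(c)$, plus noise. Include the noise variables in $\mathcal H$. Each query and witness is then again determined by $\mathcal H$ and $c_1,\dots,c_{s(t)}$, so (4) applies to it.

Two Gaussians with variance $\sigma^2$ and means $Pg$ and $\bar g$ are within total variation distance $|Pg-\bar g|/\sigma$. Couple these answers to the true ones, one at a time. This adds at most $k_0/(2\sigma\sqrt q)$ to the distance $\rho$ between the joint laws of $P$, the stream, the seed and the answers. The rest of the argument is unchanged. $\blacksquare$

### B.5 Proof of Corollary 2

The first bound is trivial unless $1\le k\le1/\alpha$. In that case, let $E_t$ be the average wealth of subgames $\nu+1,\dots,\nu+k$, each held at one before it starts. This is a stream-only ensemble, and $M_t\le kE_t$ for $t\le\nu+k$. Theorem 2 with $K=1/(\alpha k)$ gives the first bound. Summing over $k$,

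$$
\mathbb E[\tau-\nu]\ge\sum_{k\ge0}(1-\eta-\alpha k)_+\ge\frac{(1-\eta)^2}{2\alpha}.
$$

Since $P$ is finitely supported, $\hat P_{\mathcal C}\to P$ in total variation almost surely as $m\to\infty$. The plug-in detector thus converges to the idealized one uniformly over any finite horizon. If the idealized detector stays below $1/\alpha$ up to time $\nu+k$, so does the plug-in detector for all large $m$. Its stopping time $\tau_m$ therefore satisfies $\limsup_m\mathbb P(\tau_m\le\nu+k)\le\alpha k+\eta$. Summing again gives the same lower bound for $\liminf_m\mathbb E[\tau_m-\nu]$. $\blacksquare$

### B.6 Proof of Theorem 3

Suppose the claim fails for some $n$, $K$ and $\eta$. Then for every finitely supported $R$ there is an ensemble $\mathcal A_R$ with witnesses in $\mathbb G$ and the following property. On every stream of length $n$ contained in a concept of $\mathbb F_*$ with $R$-prevalence zero, its wealth at prices $R$ reaches $K$ with probability greater than $1/K+\eta$.

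Choose $\kappa\in(0,K-1)$ so small that

$$
\frac1{K-\kappa}+2\kappa<\frac1K+\eta .
$$

Then choose $\nu\ge1$ with $n2^n\varepsilon_\nu\le\kappa^2$. Take the distribution from Theorem 2 for $(\nu,n,\kappa)$.

Consider the stream-only ensemble that abstains during the burn-in and then runs $\mathcal A_R$, where $R=\hat P_\nu$ is the empirical distribution of the burn-in. Let $E_t^R$ and $E_t$ be the wealths of its bets at prices $R$ and $P$. In what follows, maxima run over $\nu\le t\le\nu+n$.

Since $Pf=0$, also $Rf=0$ almost surely. The seed is independent of the stream, so

$$
\mathbb P\bigl(\max_tE_t^R\ge K\bigr)>1/K+\eta .
$$

All witnesses lie in $\mathbb G$, so replacing factors one at a time gives

$$
\mathbb E\max_t|E_t^R-E_t|\le n2^n\varepsilon_\nu\le\kappa^2 .
$$

By Markov's inequality,

$$
\mathbb P\bigl(\max_tE_t\ge K-\kappa\bigr)>\frac1K+\eta-\kappa>\frac1{K-\kappa}+\kappa .
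$$

This contradicts Theorem 2(c). $\blacksquare$
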